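# Minimax estimation of covariate effects in the Bradley–Terry model with adaptive schedules and a growing number of subjects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online games, adaptive tests and many tournaments, opponents are chosen in view of earlier results. We study the covariate-adjusted Bradley–Terry model with $n$ subjects and $N\ge n$ comparisons under such schedules. We assume bounded parameters and a fixed number of bounded covariates whose covariance, given the past and the current pair, is bounded below. We show that the minimax risk for the regression coefficient $\gamma$, over all such schedules, has the exact order $N^{-1/2}+n/N$. The second term is the order of the incidental parameter bias. The lower bound holds for one known schedule in which the covariates are fair coin tosses, so no bias correction can remove this term. The upper bound is attained by an explicit estimator that does not know the schedule, whereas maximum likelihood can have an error of order $(n/N)^{1/2}$. For a scalar covariate, centered normal inference at the root-$N$ rate is possible uniformly over schedules if and only if $n^2/N\to0$. If the covariate is instead predictable, as betting odds can be, the best rate in a single round robin can fall from $n^{-1}$ to $n^{-1/2}$.

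**Key words**: Adaptive design, Bradley–Terry model, Covariate, Incidental parameter problem, Minimax rate.

**Mathematics Subject Classification:** 62J15, 62C20, 62F12, 62L05.

## 1 Introduction

Paired comparisons are used to rank teams, players, products and language models. The standard tool is the model of Bradley and Terry (1952), which gives each subject a merit $\beta_i$. Outcomes also depend on circumstances, such as the venue or the order in which two items are shown to a judge. Yan (2025) accounted for these through the covariate-adjusted Bradley–Terry model (CBTM),
$$
\mathbb P(i\text{ beats }j\mid z)=\mu(\beta_i-\beta_j+z^\top\gamma),\qquad \mu(u)=\frac{e^u}{1+e^u}.
$$

Suppose that the design is fixed and every pair meets a bounded, positive number of times, so that $n$ subjects give $N\asymp n^2$ comparisons. Yan showed that the maximum likelihood estimator (MLE) of $\gamma$ is asymptotically normal with a bias of order $n/N$, and proposed to estimate and subtract it. This is an instance of the incidental parameter problem of Neyman and Scott (1948). A large literature treats such a bias as a defect of the MLE that a better estimator can reduce.

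In practice the design often reacts to the results. Winners advance in knockout events, Swiss tournaments pair players by score, and game servers pair them by rating. Two features of Yan's paper point to this setting. It suggests betting odds, which are computed from earlier games, as a covariate, and its Corollary 2 gives consistency without independence. We ask how well $\gamma$ can be estimated once the design may depend on past outcomes.

We find that the bias becomes a limit on all estimators. Uncertainty about a player's merit flattens the response curve, and so it imitates a smaller value of $\gamma$. Under a fixed schedule the two explanations can be separated, because an uncertain merit also makes the player's results positively correlated. An adaptive schedule gives winners and losers different opponents. The unknown merits of those opponents can then absorb the whole correlation.

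Our contributions are listed below. Throughout, parameters and covariates are bounded and the dimension $p$ of $\gamma$ is fixed.

- We show that the minimax risk for $\gamma$ is of order $N^{-1/2}+n/N$, with no logarithmic gap, over all schedules that keep the conditional covariance of the covariates bounded below. The lower bound holds for a known schedule with coin-toss covariates. With the same covariates and pairs fixed in advance, $N\ge n^{1+\epsilon}$ suffices for the rate $N^{-1/2}$. Adaptive pairing raises the requirement to $N\gtrsim n^2$.

- We construct an optimal estimator that needs neither the pairing rule nor the distribution of the covariates. Its analysis uses an online version of Foster's theorem on effective resistances.

- For $p=1$, we show that $n^2/N\to0$ is necessary and sufficient for uniformly valid, centered normal inference at the root-$N$ rate. Thus, even when $N\asymp n^2$, no bias correction works for all schedules.

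- We extend the lower bound to schedules without repeated pairs when $N/n^2$ is small. We also show that an odds covariate can reduce the best rate in a round robin to $n^{-1/2}$, although Yan's design condition holds with high probability.

### 1.1 Related work

Covariates in paired comparisons have also been studied by Fan et al. (2024), Dong et al. (2024) and Song et al. (2026), for designs that do not react to outcomes. Hamilton and Tawn (2024) examined the bias of merit estimates under adaptive scheduling by simulation.

The leading incidental parameter bias is removed by Hahn and Newey (2004) in panels and by Graham (2017) in networks. Dhaene and Jochmans (2015) and Bonhomme et al. (2024) reduce it to any fixed order. The network application of the latter assumes an exogenous network, and Bonhomme (2025) describes feedback from outcomes to networks as a largely undeveloped subject. Bonhomme et al. (2023) show that identification can fail in binary panels of fixed length when the covariate itself responds to past outcomes. In our main lower bound the covariate has no feedback and the number of games per subject may diverge.

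The closest lower bounds concern adaptive linear regression. Khamaru et al. (2021) and Lattimore (2023) show that the error for one coordinate can be inflated by the dimension; see also Lin et al. (2023). We share their idea of letting a posterior distribution drive the design. Their bounds, however, need the regressor of interest to be adaptive. In a linear model with bounded mean, a coin-toss coefficient is estimated at the rate $N^{-1/2}$ by a difference of means. Our obstruction is nonlinear and comes from the attenuation described by Gail et al. (1984). Lin et al. (2025) prove asymptotic normality in adaptive generalized linear models, given known assignment probabilities and an accurate pilot estimator of the nuisance. We assume neither.

Our estimator combines the online Newton step (Hazan et al., 2007), uncertainty weights (He et al., 2022), predictable decorrelating instruments (Deshpande et al., 2018) and defensive forecasting (Vovk et al., 2005). The usual analysis of such recursions bounds a log-determinant and loses a logarithm (Lai and Wei, 1982; Cohen et al., 2016). Lemma 1 avoids this loss for comparison graphs.

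Section 2 defines the model and the estimator. Section 3 gives the main results, Section 4 gives two extensions, and Section 5 concludes. The proofs are in the supplementary material that follows.

## 2 Estimation under adaptive schedules

The subjects are labelled $1,\dots,n$, and comparisons take place at times $t=1,\dots,N$. At time $t$, a pair $i_t\ne j_t$ is chosen first. Write $x_t=e_{i_t}-e_{j_t}\in\mathbb R^n$, where $e_i$ is a standard basis vector. A covariate $z_t\in[-1,1]^p$ is then generated. Finally we observe $A_t$, the indicator that $i_t$ wins.

Let $\mathcal F_t$ be generated by the first $t$ comparisons. Put $\mathcal G_t=\mathcal F_{t-1}\vee\sigma(x_t)$ and $\mathcal H_t=\mathcal G_t\vee\sigma(z_t)$. The CBTM states that
$$
\mathbb P(A_t=1\mid\mathcal H_t)=\mu(\pi_t),\qquad \pi_t=x_t^\top\beta+z_t^\top\gamma. \tag{1}
$$
A *schedule* $\mathcal D$ specifies the conditional laws of $x_t$ given $\mathcal F_{t-1}$ and of $z_t$ given $\mathcal G_t$. With $\theta=(\beta,\gamma)$, it determines the law $\mathbb P_{\theta,\mathcal D}$ of the data. Our target is $\gamma$, so the merits need no normalization.

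**Assumption 1.** $N\ge n\ge2$ and $\theta\in\Theta=[-B,B]^{n+p}$, where $B>0$ and $p$ are fixed.

**Assumption 2.** For a fixed $\lambda\in(0,1]$, $\operatorname{Cov}(z_t\mid\mathcal G_t)\succeq\lambda I_p$ for all $t$.

Let $\mathbb D_\lambda$ be the class of schedules satisfying Assumption 2. The choice of pairs is unrestricted, and the comparison graph need not be connected. We call $\mathcal D$ a *coin-toss schedule* if $z_t$ is uniform on $\{-1,1\}^p$ and independent of $\mathcal G_t$. Such schedules belong to every $\mathbb D_\lambda$.

The estimator is computed from three recursions. Write $\|y\|_V^2=y^\top Vy$.

**Weights.** Let $\rho=1800\,n/N$, $V_0=I_n$ and
$$
r_t=x_t^\top V_{t-1}^{-1}x_t,\qquad \omega_t=\min\{1,(\rho/r_t)^{1/2}\},\qquad V_t=V_{t-1}+\omega_tx_tx_t^\top. \tag{2}
$$
A comparison is downweighted when little is yet known about its merit difference. Put $\bar\omega_t=\omega_t/(1+\omega_tr_t)$.

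**Working responses.** Let $\kappa=\mu'((2+p)B)$ and $\eta=\{2+(2p+1)/\lambda\}/\kappa$. Write $w_t=(x_t^\top,z_t^\top)^\top$. Starting from $H_0=I_{n+p}$ and $\check\theta_0=0$, set $H_t=H_{t-1}+\omega_t\operatorname{diag}(x_tx_t^\top,I_p)$ and $\check\pi_t=w_t^\top\check\theta_{t-1}$. Let $\check\theta_t=(\check\beta_t,\check\gamma_t)$ be the projection onto $\Theta$, in the norm $\|\cdot\|_{H_t}$, of
$$
\check\theta_{t-1}+\eta\,\omega_tH_t^{-1}w_t\{A_t-\mu(\check\pi_t)\}.
$$
The working response is $Y_t=\check\pi_t+\{A_t-\mu(\check\pi_t)\}/\mu'(\check\pi_t)$.

**Instruments.** The instrument is $u_t=z_t-\zeta_t$, where $\zeta_t$ is a $\mathcal G_t$-measurable forecast of $z_t$. Define
$$
U_t=\sum_{l\le t}\omega_lx_lu_l^\top,\qquad v_t=U_{t-1}^\top V_{t-1}^{-1}x_t,
$$
$$
q_t=\sum_{l\le t}\bar\omega_lv_l^\top u_l,\qquad M_t=\frac12\sum_{l\le t}\omega_l(u_l\zeta_l^\top+\zeta_lu_l^\top).
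$$
With ties broken lexicographically, choose
$$
\zeta_t\in\arg\max_{\|\zeta\|^2\le p}\Big\{\rho^{-1}\bar\omega_tq_{t-1}v_t^\top\zeta+\tfrac12\omega_t\zeta^\top M_{t-1}\zeta\Big\}. \tag{3}
$$

Finally, let $J_t=\sum_{l\le t}\omega_lu_lz_l^\top$ and
$$
\tilde\gamma_t=J_t^{-1}\sum_{l\le t}\omega_lu_l\,(Y_l-x_l^\top\check\beta_N), \tag{4}
$$
with $\tilde\gamma_t=0$ if $J_t$ is singular. Our estimator $\tilde\gamma$ is $\tilde\gamma_N$ with each coordinate truncated to $[-B,B]$. Each comparison costs $O(n^2)$ arithmetic operations, one convex quadratic program and one $p$-dimensional trust-region problem. The only inputs besides the data are $B$ and $\lambda$.

## 3 Theoretical properties

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, and TV for total variation distance. The positive constants $c$ and $C$ may change from line to line. They depend only on $B$, $p$, $\lambda$ and the quantities declared fixed in a statement.

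### 3.1 Consistency and rate of convergence

The error of (4) is a martingale plus two remainders, which come from linearizing $\mu$ and from estimating the merits. The weights and the forecasts (3) make both remainders of order $n+\log N$. We must also show that the weights discard little information. This follows from a deterministic lemma.

**Lemma 1.** *Let $x_1,\dots,x_N\in\mathbb R^n$ be any vectors of the form $e_i-e_j$, and let $\omega_t>0$ be any weights. Put $V_t=I_n+\sum_{l\le t}\omega_lx_lx_l^\top$ and $r_t=x_t^\top V_{t-1}^{-1}x_t$. For every $s>0$,*
$$
\sum_{t:\,s<r_t\le2s}\frac{\omega_t}{1+\omega_tr_t}\le\frac{61\,n}{s}.
$$

Here $r_t$ is the effective resistance across an edge when it arrives, with each vertex grounded through a unit conductance. For resistances in the final graph, a bound of this kind follows from Foster (1949).

**Theorem 1.** *Under Assumption 1,*
$$
\sup_{\mathcal D\in\mathbb D_\lambda}\ \sup_{\theta\in\Theta}\ \mathbb E_{\theta,\mathcal D}\|\tilde\gamma-\gamma\|\le C\Big(\frac1{\sqrt N}+\frac nN\Big).
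$$

The supremum is joint in $\theta$ and $\mathcal D$, so the scheduler may know the true merits. The MLE does not share this guarantee.

**Proposition 1.** *Let $p=1$, let $n$ be even, and let $N$ be a multiple of $n$. There is a schedule in $\mathbb D_{3/4}$ such that, at $\theta=0$ and with probability at least $1-C/n$, the MLE either does not exist or satisfies $|\hat\gamma_{\rm ML}|\ge c(n/N)^{1/2}$.*

### 3.2 The bias cannot be removed

For the lower bound we use placement matches. Half of the subjects are candidates, and the others are benchmarks. A candidate has a rating that is updated after each game and determines the next benchmark. We compare two explanations of the data. In one, the candidates have random merits of size $(n/N)^{1/2}$. In the other, the candidates are identical, the benchmark merits are slightly different, and $\gamma$ is smaller.

**Theorem 2.** *Suppose that Assumption 1 holds, and fix $g\in(0,B]$. There exist a coin-toss schedule $\mathcal D$, a prior $\Pi$ on $\{\theta\in\Theta:\gamma=(g,0,\dots,0)^\top\}$, and a point $\theta^0\in\Theta$ with $\gamma^0=(g-cn/N,0,\dots,0)^\top$, such that*
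$$
\operatorname{TV}\Big(\mathbb P_{\theta^0,\mathcal D},\ \int\mathbb P_{\theta,\mathcal D}\,\Pi(d\theta)\Big)\le\frac C{\sqrt n}.
$$

**Corollary 1.** *Under Assumption 1, write $R(\hat\gamma,\mathcal D)=\sup_{\theta\in\Theta}\mathbb E_{\theta,\mathcal D}\|\hat\gamma-\gamma\|$. Then*
$$
c\Big(\frac1{\sqrt N}+\frac nN\Big)\le\sup_{\mathcal D\in\mathbb D_\lambda}\inf_{\hat\gamma}R(\hat\gamma,\mathcal D)\le\inf_{\hat\gamma}\sup_{\mathcal D\in\mathbb D_\lambda}R(\hat\gamma,\mathcal D)\le C\Big(\frac1{\sqrt N}+\frac nN\Big).
$$
*Under the schedule of Theorem 2, any confidence interval for $\gamma_1$ with coverage at least $1-\alpha$ on $\Theta$ has length at least $cn/N$ with $\mathbb P_{\theta^0,\mathcal D}$-probability at least $1-2\alpha-Cn^{-1/2}$.*

Thus $\gamma$ is uniformly consistently estimable over $\mathbb D_\lambda$ exactly when $N/n\to\infty$, and at the root-$N$ rate exactly when $n^2=O(N)$. Knowing the schedule does not improve the worst-case rate.

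**Remark 1.** A nonzero $g$ is needed in Theorem 2. Under a coin-toss schedule, the hypothesis $\gamma=0$ can be tested at the root-$N$ scale with the statistic $\sum_tz_t(A_t-1/2)$. Randomization protects the test of no effect, but it does not protect the estimate of the effect's size.

The following benchmark shows that the term $n/N$ is caused by adaptivity. It is a direct application of the classical conditional logit argument (Andersen, 1970; Graham, 2017).

**Proposition 2.** *Suppose that Assumption 1 holds with $p=1$, and fix an integer $k\ge1$. If $N\ge4n^{1+1/k}$ and $\mathcal D$ is a coin-toss schedule whose pairs are fixed in advance, then $\inf_{\hat\gamma}R(\hat\gamma,\mathcal D)\le CN^{-1/2}$.*

For example, at $N=n^{1.1}$ the worst-case error is of order $n^{-0.55}$ for fixed pairs and $n^{-0.1}$ for adaptive pairs.

### 3.3 Asymptotic normality

Let $p=1$ and $N\to\infty$, with $n$ depending on $N$. Root-$N$ Wald inference asks for an estimator $\hat\gamma$, a standard error $\hat\sigma$ and a constant $K_0$ such that
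$$
\frac{\hat\gamma-\gamma}{\hat\sigma}\xrightarrow{d}\mathcal N(0,1),\qquad \mathbb P(0<\hat\sigma\le K_0N^{-1/2})\to1. \tag{5}
$$
Under an adaptive schedule, the normalized information need not converge. As in Lai and Siegmund (1983), we therefore truncate the sum in (4) when its estimated variance reaches a set level. Define
$$
W_t=\sum_{l\le t}\frac{\omega_l^2u_l^2}{\mu'(\check\pi_l)},\qquad \tau=\min\{t:W_t\ge\lambda N\}\wedge N,\qquad \tilde\sigma=\frac{W_\tau^{1/2}}{J_\tau}.
$$

**Theorem 3.** *Suppose that Assumption 1 holds with $p=1$ and $N\to\infty$.*

*(1) If $n^2/N\to0$, then $(\tilde\gamma_\tau,\tilde\sigma)$ satisfies (5) uniformly over $\theta\in\Theta$ and $\mathcal D\in\mathbb D_\lambda$.*

*(2) If $n^2/N\not\to0$, then no $(\hat\gamma,\hat\sigma)$ satisfies (5) uniformly over $\theta\in\Theta$ and coin-toss schedules, even if it may depend on the schedule.*

## 4 Extensions

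### 4.1 Extension to schedules without repeated pairs

Yan (2025) bounds the number of comparisons of each pair. The lower bound survives the strictest form of this restriction.

**Theorem 4.** *Fix $g\in(0,B]$ and $\nu\in(0,1)$. There are $c'>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $n\le N\le c'n^2$. The conclusion of Theorem 2 is valid, with total variation at most $\nu$, for a coin-toss schedule in which no pair meets twice.*

When $N>c'n^2$, the term $N^{-1/2}$ dominates, and that part of the lower bound holds for every schedule.

### 4.2 Extension to predictable covariates

Assumption 2 fails if $z_t$ is a function of earlier results. One might hope to replace it by the design condition in Assumption 4 of Yan (2025). For $p=1$, let $X$ be the matrix with rows $x_t^\top$. Let $\tilde Z$ be the residual of $Z=(z_1,\dots,z_N)^\top$ after projection onto the columns of $X$. That condition is the event
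$$
\mathcal E=\{\|\tilde Z\|^2\ge c_0N\}.
$$

**Theorem 5.** *Suppose that Assumption 1 holds with $p=1$. Assumption 2 is not imposed.*

*(1) Fix $c_0>0$. If the pairs are fixed in advance, then for every covariate rule the MLE constrained to $\Theta$ satisfies $\mathbb E\{(\hat\gamma-\gamma)^2\,1_{\mathcal E}\}\le Cn/N$.*

*(2) For some $c_0>0$ and all large $n$, there is a single round robin, played in a fixed order and with $z_t$ determined by earlier outcomes, that has the following property. The law of the data at $\beta=0$, $\gamma=2n^{-1/2}$ equals a mixture of laws with $\gamma=0$ and $\|\beta\|_\infty\le n^{-1/2}$. Under this law, $\mathbb P(\mathcal E)\ge1-e^{-cn}$.*

The covariate in part (2) is the rescaled log-odds of a Bayesian bookmaker. In this round robin the optimal rate is $n^{-1/2}$, whereas deterministic covariates allow $n^{-1}$. Yan's Theorem 1 gives the preliminary rate $(\log n/n)^{1/2}$. Once the covariates are computed from earlier games, no estimator can improve on that rate by more than the logarithmic factor.

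## 5 Summary and discussion

We have determined the minimax rate for a covariate effect in the CBTM under adaptive schedules, for bounded parameters and a fixed number of unpredictable covariates. An error of order $n/N$ can be attained and cannot be improved. Randomizing the venue or the order of presentation does not remove this error. Doing so and also fixing the pairs in advance does remove it, provided that $N\ge n^{1+\epsilon}$.

Several questions remain. First, the lower bound uses a schedule built for the purpose. It rules out a general bias correction, but it does not give the rate under a particular Swiss or Elo system. Second, we have not optimized the constants or studied the estimator numerically, and we have proved normality only for $p=1$. Third, our construction uses the fact that logistic attenuation varies with the strength of the opponent. To leading order this is false for the probit link, so the Thurstone model needs another argument.

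## Supplementary material: proofs

### S.1 Proof of Lemma 1

We introduce an auxiliary Gaussian experiment. Let $\xi\sim\mathcal N(0,s^{-1}I_n)$ and $y_t=x_t^\top\xi+(s\omega_t)^{-1/2}\epsilon_t$, where the $\epsilon_t$ are standard normal and all these variables are independent. Given $y_1,\dots,y_{t-1}$, the covariance of $\xi$ is $(sV_{t-1})^{-1}$.

Let $h_t=\mathbb E(x_t^\top\xi\mid y_1,\dots,y_{t-1})$ and $\phi_t=x_t^\top\xi-h_t$. Then $\phi_t\sim\mathcal N(0,r_t/s)$. Given the past, $y_t-h_t$ is centered normal with variance $\sigma_t^2=(1+\omega_tr_t)/(s\omega_t)$. Put
$$
\chi_t=(y_t-h_t)/\sigma_t^2,\qquad \mathcal T=\{t:s<r_t\le2s\},\qquad \Omega=\sum_{t\in\mathcal T}\sigma_t^{-2}.
$$
We must show that $\Omega\le61n$.

If $\phi\sim\mathcal N(0,v)$, then $\mathbb E(\phi\sin\phi)=ve^{-v/2}$, which is at least $e^{-1/2}$ for $v\in[1,2]$. Since $\epsilon_t$ is independent of $\phi_t$,
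$$
\mathbb E\sum_{t\in\mathcal T}\chi_t\sin\phi_t\ge e^{-1/2}\Omega. \tag{6}
$$

Write $f_i=(\cos\xi_i,\sin\xi_i)^\top$, and let $O_t$ be the planar rotation by $h_t+\pi/2$. Then $\sin\phi_t=f_{i_t}^\top O_tf_{j_t}$. A bilinear form on a product of cubes is maximized at a pair of vertices. The sum in (6) is therefore at most
$$
\max_{a_1,\dots,a_n,\ a_1',\dots,a_n'\in\{-1,1\}^2}\ \sum_{t\in\mathcal T}\chi_t\,a_{i_t}^\top O_ta'_{j_t}.
$$
For each of the $2^{4n}$ choices, the coefficients of $\chi_t$ are predictable and bounded by 2. Each sum is thus sub-Gaussian with variance proxy $4\Omega$, and the expected maximum is at most $(32n\Omega\log2)^{1/2}$. Comparison with (6) gives $\Omega\le32e(\log2)\,n\le61n$. ∎

### S.2 Proof of Theorem 1

We use throughout that $r_t\le2$, $\omega_t^2r_t\le\rho$ and $\|u_t\|^2\le4p$. Also, $\omega_t$ is $\mathcal G_t$-measurable.

*Step 1: at least half of the weights equal one.* Apply Lemma 1 to the realized sequence with $s=2^k\rho$, $k\ge0$. If $s<r_t\le2s$, then $\omega_t\ge2^{-(k+1)/2}$ and $1+\omega_tr_t\le3$. Hence
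$$
\#\{t:\omega_t<1\}\le\sum_{k\ge0}\frac{183\cdot2^{(k+1)/2}\,n}{2^k\rho}\le\frac{884\,n}\rho\le\frac N2. \tag{7}
$$

*Step 2: prediction errors.* Let $\Delta_t=\pi_t-\check\pi_t$. Assumption 2 gives $\mathbb E(\Delta_t^2\mid\mathcal G_t)\ge\lambda\|\gamma-\check\gamma_{t-1}\|^2$. Moreover,
$$
\{x_t^\top(\beta-\check\beta_{t-1})\}^2\le2\Delta_t^2+2p\|\gamma-\check\gamma_{t-1}\|^2.
$$
Together with the definition of $\eta$, these inequalities yield
$$
\|\check\theta_{t-1}-\theta\|_{H_t}^2-\|\check\theta_{t-1}-\theta\|_{H_{t-1}}^2\le\eta\kappa\,\omega_t\,\mathbb E(\Delta_t^2\mid\mathcal G_t).
$$
Projection onto $\Theta$ does not increase the distance to $\theta$, so
$$
\|\check\theta_t-\theta\|_{H_t}^2\le\|\check\theta_{t-1}-\theta\|_{H_t}^2-2\eta\omega_t\Delta_t\{A_t-\mu(\check\pi_t)\}+\eta^2\omega_t^2w_t^\top H_t^{-1}w_t.
$$
Both $|\pi_t|$ and $|\check\pi_t|$ are at most $(2+p)B$. Therefore $\mathbb E[\Delta_t\{A_t-\mu(\check\pi_t)\}\mid\mathcal H_t]\ge\kappa\Delta_t^2$.

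With $s_t=1+\sum_{l\le t}\omega_l$, we have $\omega_t^2w_t^\top H_t^{-1}w_t\le\rho+p\omega_t/s_t$ and $\sum_t\omega_t/s_t\le\log(1+N)$. Taking expectations and summing over $t$ gives
$$
\mathbb E\|\check\beta_N-\beta\|_{V_N}^2+\mathbb E\sum_t\omega_t\Delta_t^2\le C(n+\log N). \tag{8}
$$

*Step 3: balance of the instruments.* Let $Q_t=\operatorname{tr}(U_t^\top V_t^{-1}U_t)$ and $G_t=\sum_{l\le t}\bar\omega_l\|v_l\|^2$. By the Sherman–Morrison formula,
$$
\begin{aligned}
Q_t-Q_{t-1}&=2\omega_tv_t^\top u_t+\omega_t^2r_t\|u_t\|^2-\bar\omega_t\|v_t+\omega_tr_tu_t\|^2\\
&=\bar\omega_t\big(2v_t^\top u_t-\|v_t\|^2+\omega_tr_t\|u_t\|^2\big).
\end{aligned}
$$
Thus
$$
Q_t+G_t\le2q_t+4pN\rho. \tag{9}
$$
Since $\|z_t\|^2\le p$, the first-order condition for (3) gives
$$
u_t^\top\big(\rho^{-1}\bar\omega_tq_{t-1}v_t+\omega_tM_{t-1}\zeta_t\big)\le0.
$$
Twice the left side is the cross term in the increment of $q_t^2/\rho+\|M_t\|_F^2$. The other terms of that increment total at most $4p\bar\omega_t\|v_t\|^2/\rho+4p^2$. Hence
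$$
q_t^2+\rho\|M_t\|_F^2\le4pG_t+4p^2N\rho\le8pq_t+20p^2N\rho.
$$
As $N\rho=1800n$, it follows that $|q_t|\le C\sqrt n$. With (9), we obtain for every $t\le N$ and on every sample path
$$
Q_t\le Cn,\qquad \|M_t\|_F\le C\sqrt N. \tag{10}
$$

*Step 4: strength of the instruments.* Since $\zeta_t$ is $\mathcal G_t$-measurable, $\mathbb E(u_tu_t^\top\mid\mathcal G_t)\succeq\lambda I_p$. By (7), the compensator of $\sum_{t:\omega_t=1}u_tu_t^\top$ is at least $(\lambda N/2)I_p$. Its martingale part has mean squared Frobenius norm at most $16p^2N$. So, with probability at least $1-C/N$,
$$
\sum_{t:\,\omega_t=1}u_tu_t^\top\succeq\frac{\lambda N}3I_p. \tag{11}
$$
From $z_l=u_l+\zeta_l$ we get
$$
\tfrac12(J_t+J_t^\top)=\sum_{l\le t}\omega_lu_lu_l^\top+M_t. \tag{12}
$$
By (10) and (12), $J_N$ is invertible on the event (11), and $J_N^{-1}$ has operator norm at most $4/(\lambda N)$, once $N$ exceeds a constant.

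*Step 5: conclusion.* Put $\varepsilon_t=\{A_t-\mu(\pi_t)\}/\mu'(\check\pi_t)$. Taylor's theorem gives $|Y_t-\pi_t-\varepsilon_t|\le C\Delta_t^2$. Whenever $J_t$ is invertible,
$$
J_t(\tilde\gamma_t-\gamma)=\sum_{l\le t}\omega_lu_l\varepsilon_l+\Xi_t, \tag{13}
$$
where
$$
\Xi_t=\sum_{l\le t}\omega_lu_l(Y_l-\pi_l-\varepsilon_l)+U_t^\top(\beta-\check\beta_N).
$$
Because $V_t\preceq V_N$, the last term has norm at most $Q_t^{1/2}\|\beta-\check\beta_N\|_{V_N}$. By (8) and (10),
$$
\mathbb E\max_{t\le N}\|\Xi_t\|\le C(n+\log N). \tag{14}
$$
The sum in (13) is a martingale with bounded increments, so its expected norm is at most $C\sqrt N$. Truncation does not increase the error, and it keeps the error bounded when (11) fails. Therefore
$$
\mathbb E\|\tilde\gamma-\gamma\|\le C(\sqrt N+n+\log N)/N+C/N.
$$
This proves the theorem for large $N$. For bounded $N$ the claim is trivial. ∎

### S.3 Proofs of Theorem 2 and Corollary 1

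The last $p-1$ covariates have no effect under either hypothesis, so we take $p=1$. Let $b^2=\epsilon n/N$, where $\epsilon$ is a sufficiently small constant. Note that $b^2\le\epsilon$.

*Step 1: an exact matching identity.* For $|m|\le1$, define
$$
P(m,u)=\frac{1+m}2\,\mu(u+b)+\frac{1-m}2\,\mu(u-b),\qquad L(m,u)=\operatorname{logit}P(m,u).
$$
Taylor's theorem gives $P(m,u)=\mu(u+bm)+\frac12b^2(1-m^2)\mu''(u)+O(b^3)$. Since $\mu''/\mu'=1-2\mu$,
$$
L(m,u)=u+bm+\tfrac12b^2(1-m^2)\{1-2\mu(u)\}+O(b^3),
$$
uniformly in $|m|\le1$ and $|u|\le2B$. Against an opponent of merit $a$, the covariate effect is therefore attenuated by
$$
D(m,a):=g-\tfrac12\{L(m,g-a)-L(m,-g-a)\}=\tfrac12b^2(1-m^2)\psi(a)+O(b^3),
$$
where
$$
\psi(a)=\mu(g-a)-\mu(-g-a)=\frac{\sinh g}{\cosh g+\cosh a}.
$$

The function $\psi$ is positive and strictly decreasing on $[0,\infty)$. Choose $m_*\in(0,1/2)$ with $(1-m_*^2)\psi(0)>\psi(B/4)$, and set
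$$
\delta=\tfrac12b^2\psi(B/4)=cn/N.
$$
For small $\epsilon$ and all $|m|\le m_*$, we have $D(m,0)>\delta>D(m,B/2)$. By continuity there is $a(m)\in[0,B/2]$ with $D(m,a(m))=\delta$. Put
$$
a^0(m)=-\tfrac12\{L(m,g-a(m))+L(m,-g-a(m))\}.
$$
Then $a^0(m)=a(m)+O(b)$ lies in $[-B,B]$, and we have the exact identity
$$
P\big(m,\ gz-a(m)\big)=\mu\big((g-\delta)z-a^0(m)\big),\qquad z=\pm1. \tag{15}
$$

*Step 2: the hypotheses and the schedule.* Take $n_1=\lceil n/2\rceil$ candidates and $K=\lfloor n/2\rfloor$ benchmarks. Divide $[-m_*,m_*]$ into $K$ equal cells with midpoints $m_1,\dots,m_K$.

- Under $\Pi$, the candidate merits are independent and uniform on $\{-b,b\}$, benchmark $k$ has merit $a(m_k)$, and $\gamma=g$.
- Under $\theta^0$, the candidate merits are zero, benchmark $k$ has merit $a^0(m_k)$, and $\gamma=g-\delta$.

All these parameters lie in $\Theta$ for small $\epsilon$. Write $\bar{\mathbb P}$ and $\mathbb P_0$ for the two laws of the data.

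The candidates play one after another, and each starts with rating $m=0$. When its rating lies in cell $k$, the candidate is subject $i_t$ and benchmark $k$ is subject $j_t$. With $u=gz_t-a(m_k)$, the quantity $\log\{(1+m)/(1-m)\}$ then changes by
$$
\log\frac{\mu(u+b)}{\mu(u-b)}\quad\text{after a win},\qquad \log\frac{\mu(-u-b)}{\mu(-u+b)}\quad\text{after a loss}.
$$
Both numbers have absolute value between $cb$ and $2b$. Each change of the rating therefore satisfies
$$
cb\le|\Delta m|\le b. \tag{16}
$$
A candidate retires when its rating leaves $[-m_*,m_*]$. If all candidates retire before $N$ games have been played, we say that the schedule *ends early*, and we fill the remaining times with arbitrary fixed pairs. This rule is one function of the observed past, and it is the same under both hypotheses.

*Step 3: the laws are close.* Under $\bar{\mathbb P}$, the likelihood factorizes over candidates and the rating update is Bayes' rule. So the current candidate has merit $b$ with posterior probability $(1+m)/2$. Before an early end, this fact and (15) give
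$$
\bar{\mathbb P}(A_t=1\mid\mathcal H_t)=P(m,u),\qquad \mathbb P_0(A_t=1\mid\mathcal H_t)=P(m_k,u).
$$
These probabilities are bounded away from 0 and 1, and they differ by at most $b|m-m_k|/4\le b/K$. By the chain rule, the Kullback–Leibler divergence between the two records, stopped at an early end, is at most $CNb^2/K^2$. Pinsker's inequality and a maximal coupling of the stopped records give
$$
\operatorname{TV}(\mathbb P_0,\bar{\mathbb P})\le C\,\frac{\sqrt{\epsilon n}}K+\bar{\mathbb P}(\text{early end}), \tag{17}
$$
where $C$ does not depend on $\epsilon$.

*Step 4: an early end is unlikely.* Let each candidate play until retirement, ignoring the cap $N$. Under $\bar{\mathbb P}$, the rating paths are independent martingales. By (16) and Kolmogorov's inequality, a path stays in $[-m_*,m_*]$ for more than $m_*^2/(4b^2)$ games with probability at least $3/4$.

We use only that this probability is at least $1/2$. By Hoeffding's inequality, at least $n_1/4$ candidates play that many games, except with probability $e^{-n_1/8}$. Together they play at least $m_*^2N/(32\epsilon)$ games, which is at least $N$ if $\epsilon\le m_*^2/32$. Substitution in (17) proves Theorem 2. ∎

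*Proof of Corollary 1.* The upper bound is Theorem 1. Under the schedule above, every estimator satisfies
$$
\mathbb P_0(\hat\gamma_1\ge g-\delta/2)+\bar{\mathbb P}(\hat\gamma_1<g-\delta/2)\ge1-Cn^{-1/2}.
$$
Its maximum risk is thus at least $\delta/8$ once $n$ exceeds a constant.

Under any schedule, the laws with $\beta=0$ and $\gamma_1\in\{0,cN^{-1/2}\}$, all other coordinates being zero, have divergence at most $c^2/8$. The same argument then gives the bound $cN^{-1/2}$, which also covers bounded $n$.

Finally, under $\mathbb P_0$ a valid interval contains both $g-\delta$ and $g$ with probability at least $1-2\alpha-Cn^{-1/2}$. ∎

### S.4 Proof of Theorem 3

(1) Consider any sequence of parameters and schedules. Since $1/\mu'\ge4$, the event (11) implies $W_N\ge\lambda N$. On that event $W_\tau=\lambda N+O(1)$. By (10) and (12),
$$
J_\tau\ge\kappa W_\tau-C\sqrt N\ge cN.
$$
This gives the required bound on $\tilde\sigma$.

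The martingale $\sum_{l\le\tau}\omega_lu_l\varepsilon_l$ has bounded increments. Its conditional variances given $\mathcal H_l$ add up to
$$
\sum_{l\le\tau}\omega_l^2u_l^2\,\frac{\mu'(\pi_l)}{\mu'(\check\pi_l)^2}=W_\tau+O\Big(\sum_l\omega_l|\Delta_l|\Big)=\lambda N+o_p(N),
$$
by (8) and the Cauchy–Schwarz inequality. By the martingale central limit theorem (Hall and Heyde, 1980, Chapter 3), the martingale divided by $W_\tau^{1/2}$ tends to $\mathcal N(0,1)$. By (14), $\Xi_\tau=o_p(\sqrt N)$ when $n^2/N\to0$. The claim follows from (13).

(2) Pass to a subsequence on which $n^2/N$ is bounded below, so that $n\to\infty$. Use the schedules of Theorem 2, for which $\delta\sqrt N\ge c_1$ with some $c_1>0$. If (5) held uniformly, then $\bar{\mathbb P}(\hat\gamma\le g)\to1/2$. On the other hand, with $\Phi$ the standard normal distribution function,
$$
\liminf\mathbb P_0(\hat\gamma\le g)\ge\Phi(c_1/K_0)>1/2.
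$$
This contradicts $\operatorname{TV}(\mathbb P_0,\bar{\mathbb P})\to0$. ∎

### S.5 Proof of Theorem 4

Repeat the construction of S.3 with $K=\lfloor(n/2)^{1/2}\rfloor$ cells and $K$ benchmarks of equal merit for each cell. Leftover subjects have merit zero. A candidate always meets a benchmark of its cell that it has not met before, and it also retires if none is left. After an early end we use unused pairs, which exist if $c'\le1/4$.

Inequality (17) still holds. Fix $\epsilon$ so that its first term is at most $\nu/2$. By Step 4 of S.3, it suffices to show that a rating path visits some cell more than $K$ times with probability at most $1/4$. We prove a discrete analogue of the local time inequality of Barlow and Yor (1982).

Let $(m^{(l)})$ be one rating path under $\bar{\mathbb P}$, stopped when it leaves $[-m_*,m_*]$. It is a martingale bounded by 1, and by (16) it stops almost surely. For $y\in b\mathbb Z$, let $\Lambda(y)$ count the games that begin with $|m^{(l)}-y|\le b$. Let $f_y$ be a convex function whose derivative is $(m-y)/b$ truncated to $[-2,2]$, and put
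$$
S(y)=\sum_lf_y'(m^{(l)})\,(m^{(l+1)}-m^{(l)}).
$$
Along the path, every first-order Taylor remainder of $f_y$ is nonnegative. By (16), the remainder is at least $cb$ at each step counted by $\Lambda(y)$. Therefore
$$
cb\,\Lambda(y)\le2+|S(y)|. \tag{18}
$$
Since $\mathbb ES(y)^2\le4$, we get $\|\Lambda(y)\|_{L^2}\le C/b$.

For grid points $y<y'$, the function $f_y'-f_{y'}'$ is bounded by 4 and vanishes outside $[y-2b,y'+2b]$. This interval is covered by $C(y'-y)/b$ of the windows that define $\Lambda$. Hence the quadratic variation of $S(y)-S(y')$ has $L^2$ norm at most $C(y'-y)$. Burkholder's inequality gives
$$
\|S(y)-S(y')\|_{L^4}\le C(y'-y)^{1/2}.
$$
Chain dyadically over the grid points in $[-1,1]$. Level $j$ has at most $2^j$ increments, each spanning at most $C2^{-j}$, and so it contributes at most $C2^{j/4}2^{-j/2}$. Thus $\mathbb E\max_y|S(y)|\le C$, and (18) gives $\mathbb E\max_y\Lambda(y)\le C/b$.

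Each cell is covered by at most $2+1/(Kb)$ windows. By Markov's inequality, the probability in question is at most $C\{(Kb)^{-1}+(Kb)^{-2}\}$. Since $K^2b^2\ge\epsilon n^2/(8N)\ge\epsilon/(8c')$, this is at most $1/4$ for small $c'$. ∎

### S.6 Proof of Theorem 5

(1) Let $\mathbf e$ be the vector with entries $A_t-\mu(\pi_t)$. Let $P_X$ and $P_{X,Z}$ be the projections onto the column spaces of $X$ and $(X,Z)$. Strong concavity of the log-likelihood in the linear predictors gives $\frac\kappa2\|\hat\pi-\pi\|^2\le\mathbf e^\top(\hat\pi-\pi)$. Hence, on $\mathcal E$,
$$
c_0N(\hat\gamma-\gamma)^2\le\|\hat\pi-\pi\|^2\le C\|P_{X,Z}\mathbf e\|^2=C\Big\{\|P_X\mathbf e\|^2+\frac{(\tilde Z^\top\mathbf e)^2}{\|\tilde Z\|^2}\Big\}.
$$
Also $|\tilde Z^\top\mathbf e|\le|Z^\top\mathbf e|+\sqrt N\|P_X\mathbf e\|$. The entries of $\mathbf e$ are martingale differences and $X$ is deterministic. So $\mathbb E\|P_X\mathbf e\|^2\le n/4$ and $\mathbb E(Z^\top\mathbf e)^2\le N/4$, and the claim follows.

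(2) Let $b=n^{-1/2}$ and $h=\lfloor n/4\rfloor$. Under the mixture $\bar{\mathbb P}$, set $\gamma=0$, give $2h$ candidates independent merits uniform on $\{-b,b\}$, and give everyone else merit zero. First, each candidate meets the same $2h$ non-candidates in the same order. The rest of the round robin follows in any fixed order. Define
$$
z_t=\frac1{2b}\operatorname{logit}\bar{\mathbb P}(A_t=1\mid A_1,\dots,A_{t-1}).
$$
All merit differences are at most $2b$ in size, so $|z_t|\le1$. At $\beta=0$ and $\gamma=2b$, model (1) has exactly the conditional probabilities of $\bar{\mathbb P}$. The two laws are therefore equal.

Let $S_{ik}$ be the wins minus the losses of candidate $i$ before its $k$th game. In the first phase, Bayes' rule gives
$$
z_{ik}=b^{-1}\operatorname{artanh}\{\tanh(b/2)\tanh(bS_{ik}/2)\}=\tfrac12\tanh(bS_{ik}/2)+O(b^2).
$$
For $i,k\le h$, put $\Gamma_{ik}=z_{i,k+h}-z_{ik}-z_{i+h,k+h}+z_{i+h,k}$. These contrasts have disjoint supports and annihilate the columns of $X$. Hence $\|\tilde Z\|^2\ge\frac14\sum_{i,k}\Gamma_{ik}^2$.

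By independence and symmetry, $\mathbb E\Gamma_{ik}^2=2\,\mathbb E(z_{i,k+h}-z_{ik})^2$. Given $\beta_i$, Chebyshev's inequality shows that $|bS_{ik}|\le1$ with probability at least $1/2$. The independent increment $b(S_{i,k+h}-S_{ik})$ has a law free of $k$ that tends to $\mathcal N(\pm1/8,1/4)$. It thus exceeds 3 with probability bounded below. So $\mathbb E\Gamma_{ik}^2\ge c$ for large $n$. Hoeffding's inequality for the $h$ independent sums $\sum_k\Gamma_{ik}^2\in[0,16h]$ completes the proof. ∎

### S.7 Proofs of Propositions 1 and 2

*Proposition 1.* Form $n/2$ disjoint pairs, each playing $2h$ games, where $h=N/n$. At $\theta=0$, the variables $d_t=A_t-1/2$ are independent and symmetric. Within a pair, toss a fair coin for each of the first $h$ covariates, and let $T$ be the sum of $d_t$ over those games. For the last $h$ games, draw $z_t\in\{-1,1\}$ independently with mean $\frac12\operatorname{sign}T$. This schedule lies in $\mathbb D_{3/4}$.

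The pair contributes
$$
\sum_tz_td_t-\frac1{2h}\Big(\sum_tz_t\Big)\Big(\sum_td_t\Big)
$$
to the profile score at $\gamma=0$. This variable has mean $-\frac14\mathbb E|T|\le-c\sqrt h$ and second moment at most $2h$. By Chebyshev's inequality, the profile score is below $-cn\sqrt h$ with probability at least $1-C/n$. If the MLE exists, the profile score vanishes there and has Lipschitz constant at most $N/4$. Hence $|\hat\gamma_{\rm ML}|\ge cn\sqrt h/N=c(n/N)^{1/2}$. ∎

*Proposition 2.* By the Moore bound, a multigraph with more than $n^{1+1/k}+n$ edges has a cycle of length at most $2k$, where two parallel edges count as a cycle. Greedy removal gives at least $N/(4k)$ edge-disjoint cycles of this kind.

Orient each cycle $l$, and let $Z_l$ be the signed sum of its covariates. Let $I_l^+$ indicate that every subject on the cycle beats its successor, and let $I_l^-$ indicate the reverse. The merits cancel around the cycle, so $\mathbb E(I_l^+\mid Z)=e^{\gamma Z_l}\,\mathbb E(I_l^-\mid Z)$. Define
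$$
F(\gamma')=\sum_lZ_l\big(I_l^+e^{-\gamma'Z_l/2}-I_l^-e^{\gamma'Z_l/2}\big).
$$
At $\gamma'=\gamma$, the terms are independent, bounded and centered, so $\mathbb E|F(\gamma)|\le C\sqrt N$. On $[-B,B]$ we have $F'\le-c\sum_lZ_l^2(I_l^++I_l^-)$. By Hoeffding's inequality, this is at most $-cN$ except with probability $e^{-cN}$. The minimizer of $|F|$ on $[-B,B]$ therefore has risk at most $CN^{-1/2}$. ∎
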